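\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\perm}{{\rm perm}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cB}{{\cal B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Exactly When Fractional Belief Propagation\\ Bounds the Permanent from Above}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Fractional Belief Propagation (FBP) estimate of the permanent of a non-negative matrix. Chertkov and Yedidia showed that the estimate is exact at a special value $\gamma_*\in[-1;0]$ of its parameter. Later work lowers the right end of this interval to $-1/2$, and to $-1+2/g$ if the support of the matrix has girth $g$. We find the right end for every support. It equals $-1+1/d$, where $d$ is the least number of edges that must be replaced to turn one perfect matching into another. One has $d\geq g/2$, and $d$ is unbounded already for $g=4$. This result is a special case of a necessary and sufficient condition for FBP with entry-dependent coefficients, each at least its Belief Propagation (BP) value. Such an estimate is an upper bound for all weights if and only if the coefficients satisfy one linear inequality for each ordered pair of perfect matchings. The same criterion holds for hafnians and for perfect matchings of any uniform hypergraph, and a variant holds for all matchings of a graph. We also deduce that the permanent exceeds its BP estimate by a factor of at most $e^{\tau}$, where $\tau$ is a fractional feedback vertex number. The base $e$ is optimal.
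\end{abstract}

\noindent{\bf Keywords:} Permanent, Fractional Belief Propagation, Entropy Inequalities, Perfect Matchings, Hypergraphs

\section{Introduction}

The permanent of a non-negative $n\times n$ matrix $p$ is the partition function of the perfect matchings of a weighted bipartite graph. Evaluating it is \#P-hard \citep{Val}, and the approximation scheme of \citet{JSV} is randomized. One therefore looks for deterministic bounds that come from a small convex problem. This paper continues the study of one family of such problems, introduced by \citet{CY}, and decides which of its members give upper bounds. Three lines of work bear on the question.

The first concerns variational estimates. The Belief Propagation (BP), or Bethe, estimate is the value of a convex problem \citep{Von}. \citet{Gur} derived from an inequality of \citet{Sch} that it never exceeds the permanent. \citet{CY} placed BP at the end $\gamma=-1$ of a family of Fractional BP (FBP) estimates that increases with $\gamma$. They proved that the family passes through the permanent at some $\gamma_*\in[-1;0]$, and they conjectured that $\gamma_*\leq-1/2$. Their theorem on $\gamma_*$ is the one we improve. Coefficients that vary from edge to edge go back to \citet{WH}. \citet{Von} introduced them for the permanent and left the exploration of their parameter space open. They are also used in a recent algorithm \citep{Wave}, where they are motivated by the exactness of $\gamma=-1+1/m$ on a single cycle of length $2m$.

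The second line obtains upper bounds by revealing a random perfect matching one row at a time. In this way \citet{AR} proved the conjecture $\gamma_*\leq-1/2$, and showed that BP errs by a factor of at most $2^{n/2}$. \citet{DJa} improved the factor to $2^{2n/g}$ for supports of girth $g$. Their entropy inequality also yields $\gamma_*\leq-1+2/g$, which is the best previous bound on $\gamma_*$ in terms of the support that we know of. Further refinements are due to \citet{Ngu}. Deterministic algorithms with a better worst-case factor than BP are now available \citep{Ana,NP,DJb,KLM}. They use other estimates, and we do not improve their guarantees.

The third line relates entropy to dimension. \citet{OAI} proved a \emph{lower} bound on the maximum entropy of a random perfect matching with given marginals in a general graph. The proof sums second derivatives at an extremal point and compares the resulting covariance trace with the dimension of a face of the matching polytope. We borrow this device and apply it in the opposite direction.

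Our main result, Theorem \ref{th:main}, shows that models with only two perfect matchings are the sole obstruction to an FBP upper bound. This turns the question into an explicit system of linear inequalities for the coefficients. For a single coefficient we obtain the exact supremum of $\gamma_*$ on every support, and the matrices that attain it (Theorem \ref{th:gamma}). For edge-dependent coefficients we obtain new bounds that are useful even for matrices without zeros. The criterion also covers higher-dimensional matchings and, in a modified form, matchings that need not be perfect. Both models appear in the list of future problems of \citet{CY}.

Section \ref{sec:tech} fixes the models and the fractional functional. Section \ref{sec:ineq} recalls the known inequalities and states the new ones. Section \ref{sec:examples} gives two examples, one separating our bound from the girth bound and one showing that the hypotheses are needed. Section \ref{sec:conclusion} lists open problems. The longer proofs are in Appendices \ref{app:trace}--\ref{app:md}.

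\section{Technical Introduction}
\label{sec:tech}

\subsection{Perfect Matchings and Their Distance}

Let $\cG=(\cV,\cE)$ be a finite $r$-uniform hypergraph with $r\geq2$, so that its edges are distinct $r$-element subsets of $\cV$. A perfect matching is a set of edges that partitions $\cV$. We write $\cM$ for the set of perfect matchings and assume that it is not empty. For weights $p=(p_e\geq0\,|\,e\in\cE)$ the partition function is
$$
Z(p)=\sum_{M\in\cM}\prod_{e\in M}p_e .
$$
We consider only weights with $Z(p)>0$. If $\cG$ is a graph, $Z(p)$ is a hafnian. If $\cG$ is a bipartite graph on $n$ rows and $n$ columns, $Z(p)=\perm(p)$. The \emph{support} of a matrix is the bipartite graph of its nonzero entries.

\begin{definition}[Matching distance]
If $|\cM|\geq2$, put $d(\cG)=\min\{|M\setminus M'|:\ M,M'\in\cM,\ M\neq M'\}$.
\end{definition}

An even cycle of a graph is \emph{conformal} if the vertices outside it can be perfectly matched among themselves. Two perfect matchings of a graph differ on a disjoint union of conformal cycles, so $2d$ is the length of a shortest conformal cycle. In particular $d\geq g/2$, where $g$ is the girth.

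Put $\eta(x)=-x\log x$, with $\eta(0)=0$. A probability distribution $b$ on $\cM$ has entropy $H(b)=\sum_M\eta(b(M))$ and marginals $\beta_e=\sum_{M\ni e}b(M)$. The Gibbs distribution $\varrho(M)=Z(p)^{-1}\prod_{e\in M}p_e$ and its marginals satisfy
\begin{equation}
\log Z(p)=H(\varrho)+\sum_{e:\,p_e>0}\beta_e\log p_e .
\label{gibbs}
\end{equation}

\subsection{The Fractional Functional}

Let $\cB_p$ be the polytope of vectors $\beta\geq0$ such that $\sum_{e\ni v}\beta_e=1$ for all $v\in\cV$, and $\beta_e=0$ whenever $p_e=0$. It contains the marginals of $\varrho$.

\begin{definition}[Edge-dependent fractional estimate]
For coefficients $\alpha=(\alpha_e)$ and $\gamma=(\gamma_e)$ put
\begin{align}
S(\beta)&=\sum_{e}\bigl(\alpha_e\,\eta(\beta_e)+\gamma_e\,\eta(1-\beta_e)\bigr),\label{S}\\
\log Z_f^{(\alpha,\gamma)}(p)&=\max_{\beta\in\cB_p}\Bigl(S(\beta)+\sum_{e:\,p_e>0}\beta_e\log p_e\Bigr).\label{Zf}
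\end{align}
When all $\alpha_e$ equal $1$ and all $\gamma_e$ equal one number $\gamma$, we write $Z_f^{(\gamma)}(p)$.
\end{definition}

For matrices, $Z_f^{(\gamma)}$ is the estimate of \citet{CY}, and $Z_{BP}=Z_f^{(-1)}$ is the BP estimate. We work in the range
\begin{equation}
\forall e\in\cE:\qquad \alpha_e\geq1,\quad\gamma_e\geq-1 .
\label{range}
\end{equation}
\citet{Von} proved that $\sum_j(\eta(x_j)-\eta(1-x_j))$ is concave on the probability simplex. Sum this function over the vertices, divide by $r$, and add the concave terms $(\alpha_e-1)\eta(\beta_e)+(1+\gamma_e)\eta(1-\beta_e)$. This shows that $S$ is concave on $\cB_p$ throughout the range (\ref{range}). Thus Eq.~(\ref{Zf}) is a convex problem with one variable per edge, for every $r$.

Since $\eta\geq0$ on $[0;1]$, the estimate $Z_f^{(\gamma)}(p)$ is non-decreasing in $\gamma$. It is also continuous in $\gamma$.

\begin{definition}[Special $\gamma_*$]
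For a non-negative matrix $p$, let $\gamma_*(p)$ be the least $\gamma\geq-1$ with $Z_f^{(\gamma)}(p)=\perm(p)$.
\end{definition}

We will pass to limits in the weights by means of the following fact. If $u$ and $\phi\geq0$ are continuous on a compact set and $\phi$ vanishes somewhere, then
\begin{equation}
\lim_{\lambda\to\infty}\max\,(u-\lambda\phi)=\max_{\phi=0}u .
\label{penalty}
\end{equation}
Indeed, each maximum on the left is at least the right-hand side, and $\phi$ vanishes at every limit point of the maximizers. In particular, if the zero weights of $p$ are replaced by $\epsilon>0$, the estimate (\ref{Zf}) converges to its value at $p$ as $\epsilon\to0$.

\section{Permanent Inequalities and the Special Value of $\gamma$}
\label{sec:ineq}

We first record what is known. We then state the criterion, specialize it to a single coefficient, and turn to coefficients that depend on the edge.

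\subsection{Known Inequalities}

\begin{proposition}[\citealp{Gur,CY,AR}]
\label{prop:known}
Every non-negative matrix satisfies $Z_{BP}(p)\leq\perm(p)\leq Z_f^{(-1/2)}(p)\leq Z_f^{(0)}(p)$. Hence $\gamma_*(p)$ exists and lies in $[-1;-1/2]$.
\end{proposition}

\begin{proposition}[Girth bounds, \citealp{DJa}]
\label{prop:girth}
If the support of $p$ has girth at least $g$, then $\perm(p)\leq2^{2n/g}Z_{BP}(p)$ and $\gamma_*(p)\leq-1+2/g$.
\end{proposition}

The first inequality is Theorem 1.3 of \citet{DJa}. The second follows from their Theorem 3.1 and the row-wise estimate behind Theorem 6 of \citet{AR}, so we regard it as known. Of these results, our proofs use only the lower bound $Z_{BP}(p)\leq\perm(p)$, and only to know that $\gamma_*$ exists.

\subsection{The Criterion for an Upper Bound}

For an ordered pair of perfect matchings define
\begin{equation}
W(M,M')=\sum_{e\in M'\setminus M}\alpha_e+\sum_{e\in M\setminus M'}\gamma_e
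=\sum_{e\in M'\setminus M}(\alpha_e-1)+\sum_{e\in M\setminus M'}(1+\gamma_e).
\label{W}
\end{equation}
The two expressions agree because $|M|=|M'|$. In the range (\ref{range}), every term of the second one is non-negative.

\begin{theorem}[Criterion for a fractional upper bound]
\label{th:main}
Let $\cG$ be a uniform hypergraph, and let the coefficients satisfy Eq.~(\ref{range}). The following statements are equivalent.
\begin{itemize}
\item[(a)] $Z(p)\leq Z_f^{(\alpha,\gamma)}(p)$ for all non-negative weights $p$ on $\cE$.
\item[(b)] $Z(p)\leq Z_f^{(\alpha,\gamma)}(p)$ for all strictly positive weights $p$ on $\cE$.
\item[(c)] $W(M,M')\geq1$ for every ordered pair of distinct perfect matchings.
\item[(d)] $H(b)\leq S(\beta)$ for every distribution $b$ on $\cM$, where $\beta$ is its vector of marginals.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:main}. Its main step is the passage from (c) to (d). At a maximizer of $H-S$, a sum of second derivatives shows that the support of $b$ must have large affine dimension (Appendix \ref{app:trace}). The matching constraints bound this dimension from above (Appendix \ref{app:rank}). At the BP coefficients the two bounds differ by exactly one for each connected component of the undecided edges. Condition (c) supplies this missing unit.

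Condition (c) has a combinatorial ancestor. Suppose that $\cG$ is a graph, all $\alpha_e=1$, and $1+\gamma_e$ is the indicator of a set of edges. Then (c) says that this set is a complete forcing set in the sense of \citet{XZC}.

\subsection{New Bounds and $\gamma_*$}

\begin{theorem}[Sharp bound on the special $\gamma_*$]
\label{th:gamma}
Let $\cG$ have at least two perfect matchings, and put $d=d(\cG)$.
\begin{itemize}
\item[(i)] For $\gamma\geq-1$, the inequality $Z(p)\leq Z_f^{(\gamma)}(p)$ holds for all weights on $\cG$ if and only if $\gamma\geq-1+1/d$.
\item[(ii)] If $\cG$ is a bipartite graph, then every matrix $p$ with support $\cG$ satisfies
$$
\gamma_*(p)\leq-1+\frac1d ,
$$
and $-1+1/d$ is the supremum of $\gamma_*(p)$ over these matrices.
\item[(iii)] Equality holds in (ii) if and only if the edges that lie in some but not all perfect matchings form vertex-disjoint cycles of length $2d$.
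\end{itemize}
\end{theorem}

\begin{proof}
Here $W(M,M')=(1+\gamma)|M\setminus M'|$, so (i) and the inequality in (ii) follow from Theorem \ref{th:main}. If $-1\leq\gamma<-1+1/d$, then statement (b) of that theorem fails. Hence some matrix with support exactly $\cG$ has $Z_f^{(\gamma)}(p)<\perm(p)$, and $\gamma_*(p)>\gamma$ by monotonicity. Part (iii) is proved in Appendix \ref{app:equality}.
\end{proof}

A bipartite graph has $d\geq g/2\geq2$, so the theorem contains the upper bounds on $\gamma_*$ of Propositions \ref{prop:known} and \ref{prop:girth}. It is strictly stronger whenever no shortest cycle is conformal. No further improvement is possible in terms of the support alone.

The exact representation of \citet{CY} writes the ratio of the permanent to its fractional estimate as $\perm\bigl(\beta_{ij}(1-\beta_{ij})^{-\gamma}\bigr)\prod_{i,j}(1-\beta_{ij})^{\gamma}$, where $\beta$ is an interior maximizer. At $\gamma=-1$ this expression is at least one, by the inequality of \citet{Sch}. At $\gamma=-1+1/d$ the inequality is reversed.

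\begin{corollary}[Reversed Schrijver inequality]
Let $\beta$ be a doubly stochastic matrix with all entries smaller than one, and let $d$ be the matching distance of its support. Then
$$
\perm\bigl(\beta_{ij}(1-\beta_{ij})^{1-1/d}\bigr)\leq\prod_{i,j}(1-\beta_{ij})^{1-1/d}.
$$
\end{corollary}

\begin{proof}
Put $\gamma=-1+1/d$ and $p_{ij}=\beta_{ij}(1-\beta_{ij})^{-\gamma}$. At $\beta$, the partial derivative of the objective in Eq.~(\ref{Zf}) equals $\gamma-1$ for every entry of the support. The sum of the entries is constant on $\cB_p$, so $\beta$ is stationary, and it is a maximizer by concavity. The value at $\beta$ is $-\gamma\sum_{i,j}\log(1-\beta_{ij})$. Now apply Theorem \ref{th:gamma}(i).
\end{proof}

\subsection{Edge-Dependent Coefficients}

A matrix of order $n\geq2$ without zeros has $d=2$, however small most of its entries are. Edge-dependent coefficients make it possible to exploit the structure of the large entries while keeping the small ones.

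\begin{corollary}[Upper bound without pruning]
Let $p$ be any non-negative matrix, and let $\cE_0$ be a set of positions that forms a bipartite graph of girth at least $g$. Put $(\alpha_e,\gamma_e)=(1,-1+2/g)$ on $\cE_0$, and $(\alpha_e,\gamma_e)=(2,0)$ elsewhere. Then $\perm(p)\leq Z_f^{(\alpha,\gamma)}(p)$.
\end{corollary}

\begin{proof}
An edge of $M\sd M'$ outside $\cE_0$ contributes one to the last expression in Eq.~(\ref{W}). If $M\neq M'$ and there is no such edge, then $M\sd M'$ contains a cycle of $\cE_0$. In that case at least $g/2$ edges contribute $2/g$ each.
\end{proof}

For example, let $\cE_0$ consist of $2n/g$ disjoint cycles of length $g$, with $p_e=1$ on $\cE_0$ and $p_e=\epsilon$ elsewhere. By Eq.~(\ref{penalty}), both the new bound and the permanent tend to $2^{2n/g}$ as $\epsilon\to0$. The support is complete, so Propositions \ref{prop:known} and \ref{prop:girth} give only $Z_f^{(-1/2)}(p)$ and $2^{n/2}Z_{BP}(p)$. Both are at least $2^{n/2}$, as one sees by taking $\beta_e=1/2$ on $\cE_0$.

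For the complete support, condition (c) is easy to test. Draw an arc of length $1+\gamma_{ij}$ from row $i$ to column $j$, and a reverse arc of length $\alpha_{ij}-1$. The condition says that every simple directed cycle with more than two arcs has length at least one. This takes one shortest-path computation per entry. Moreover, $\log Z_f^{(\alpha,\gamma)}(p)$ is a maximum of affine functions of $(\alpha,\gamma)$. Choosing the best valid coefficients for a given positive matrix is therefore a convex problem.

Another choice of coefficients controls the error of BP itself. For a bipartite graph let
$$
\tau=\min\Bigl\{\sum_{v\in\cV}\rho_v:\ \rho\geq0,\ \ \sum_{v\in C}\rho_v\geq1\ \text{ for every conformal cycle }C\Bigr\}.
$$
This number is at most $n/d$. It is also at most the size of any set of rows and columns that meets all cycles.

\begin{corollary}[BP upper bound]
\label{cor:tau}
If the support of $p$ has maximum degree at most $k$, where $k\geq2$, then
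$$
\perm(p)\leq c_k^{\,\tau}\,Z_{BP}(p)\leq e^{\tau}Z_{BP}(p),\qquad c_k=\Bigl(\frac{k}{k-1}\Bigr)^{k-1}.
$$
The first inequality is attained for every $k\geq 2$ and every positive integer $\tau$.
\end{corollary}

\begin{proof}
Take an optimal $\rho$, and put $\alpha_e=1$ and $\gamma_e=-1+\rho_u+\rho_v$ for $e=\{u,v\}$. Then $W(M,M')$ is the total $\rho$-weight of the vertices of $M\sd M'$, so condition (c) holds. The functional $S$ exceeds its BP counterpart by $\sum_v\rho_v\sum_{e\ni v}\eta(1-\beta_e)$. By concavity of $\eta$, each inner sum is at most $k\,\eta(1-1/k)=\log c_k<1$. Equality is shown in Section \ref{sec:theta}.
\end{proof}

Since $c_k>2$ for $k\geq3$, this corollary does not contain the factor $2^{2n/g}$ of Proposition \ref{prop:girth}. It is the stronger bound when $\tau$ is small, as happens when the cycles pass through few vertices or when the short cycles are not conformal.

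\subsection{Matchings That Need Not Be Perfect}

Let $\cG$ now be any graph, with or without a perfect matching. Let $\widetilde Z(p)$ be the sum of $\prod_{e\in M}p_e$ over all its matchings $M$. Introduce a belief $\beta_v$ that the vertex $v$ is unmatched, and put
$$
\log\widetilde Z_f^{(\alpha,\gamma)}(p)=\max\Bigl(S(\beta)+\sum_{v\in\cV}\eta(\beta_v)+\sum_{e:\,p_e>0}\beta_e\log p_e\Bigr).
$$
The maximum is over $\beta\geq0$ with $\beta_v+\sum_{e\ni v}\beta_e=1$ for all $v$, and $\beta_e=0$ whenever $p_e=0$. The sum defining $S$ still runs over the edges only.

\begin{theorem}[Criterion for all matchings]
\label{th:md}
Let the coefficients satisfy Eq.~(\ref{range}). Then $\widetilde Z(p)\leq\widetilde Z_f^{(\alpha,\gamma)}(p)$ for all non-negative $p$ if and only if $W(N,N')\geq1$ whenever $N$ and $N'$ are, in either order, the two perfect matchings of an even cycle of $\cG$.
\end{theorem}

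The proof is in Appendix \ref{app:md}. With all $\alpha_e=1$ and a single $\gamma$, the threshold is $-1+2/g'$, where $g'$ is the length of a shortest even cycle.

\section{Examples}
\label{sec:examples}

\subsection{Many Short Cycles and a Large Distance}

The following support is built from the trellis of a shift register. Fix integers $\ell>k\geq1$. Extend each word $x\in\{0,1\}^\ell$ by $x_t=0$ for $t\notin\{1,\ldots,\ell\}$. Its state at time $t$ is $(t;x_{t-k+1},\ldots,x_t)$, for $0\leq t\leq\ell+k$. There is one state at time $0$ and one at time $\ell+k$. We identify these two and call the result the root. Index the rows and columns by the states, so that $n\leq(\ell+k)2^k$. Let $p_{ss'}>0$ exactly when $s'$ directly follows $s$ for some word, or when $s=s'$ is not the root.

In a permutation of positive weight, every nontrivial cycle passes through the root, and the root is not fixed. Such a permutation therefore follows the states of one word $x$ and fixes all other states. Call the corresponding perfect matching $M_x$. Every nonzero entry lies in some $M_x$.

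Suppose that $x$ and $x'$ differ at position $j$. Then their states differ at the $k$ times $j,\ldots,j+k-1$. Hence $M_x\setminus M_{x'}$ contains $k$ diagonal entries and $k+1$ transitions. It contains nothing else if the words differ only at $j$. Thus $d=2k+1$.

On the other hand, for $k\leq t<\ell$ the transitions from time $t$ to time $t+1$ form $2^{k-1}$ disjoint cycles of length four in the support. For large $\ell$ these cycles cover almost all rows and columns, and Proposition \ref{prop:girth} gives only $\gamma_*\leq-1/2$ and the factor $2^{n/2}$. The maximum degree is at most three, so Theorem \ref{th:gamma} and Corollary \ref{cor:tau} give
$$
\gamma_*(p)\leq-1+\frac1{2k+1},\qquad \perm(p)\leq(9/4)^{n/(2k+1)}Z_{BP}(p).
$$

\subsection{Parallel Paths}
\label{sec:theta}

Join one row to one column by $k\geq2$ internally disjoint paths of length three, and give every edge weight one. There are $k$ perfect matchings, $d=3$, and $\tau=1$. A point of $\cB_p$ is described by a probability vector $x$: path $j$ carries $x_j$ on its two outer edges and $1-x_j$ on its middle edge. Use the coefficients $(\alpha_o,\gamma_o)$ on the outer edges and $(\alpha_m,\gamma_m)$ on the middle ones. Then
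$$
S=A\sum_j\eta(x_j)+B\sum_j\eta(1-x_j),\qquad A=2\alpha_o+\gamma_m,\quad B=\alpha_m+2\gamma_o,
$$
and $W(M,M')=A+B$ for all $M\neq M'$. In the range (\ref{range}), concavity and symmetry place the maximum at the uniform $x$, where $S=A\log k+B\log c_k$.

\begin{itemize}
\item \emph{Corollary \ref{cor:tau} is sharp.} BP has $A=1$ and $B=-1$, so $\perm(p)/Z_{BP}(p)=c_k$. Disjoint copies give every positive integer $\tau$, and $c_k\to e$ as $k\to\infty$.

\item \emph{Both inequalities in Eq.~(\ref{range}) are needed.} Let $0<\epsilon\leq1$, $\alpha_m=1$ and $\gamma_o=(\epsilon-1)/2$. Take $(\alpha_o,\gamma_m)$ to be either $(1,-1-\epsilon)$ or $(1-\epsilon/2,-1)$. In both cases $A=1-\epsilon$ and $B=\epsilon$, so condition (c) holds. For $k\geq3$, however, every $x$ has $S\leq(1-\epsilon)\log k+\epsilon<\log k$, and the upper bound fails.

\item \emph{Lower bounds are not decided by pairs.} For the single coefficient $\gamma=-2/3$ we have $W(M,M')=1$ for all $M\neq M'$, and FBP is exact whenever only two matchings have positive weight. Nevertheless, for unit weights,
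$$
\gamma_*=-1+\frac{\log c_k}{\log k+2\log c_k},
$$
which tends to $-1$ as $k\to\infty$.
\end{itemize}

\section{Conclusions and Path Forward}
\label{sec:conclusion}

Whether a fractional estimate in the range (\ref{range}) bounds the permanent from above can be read off from pairs of perfect matchings. The results are:
\begin{itemize}
\item A description of all valid coefficients in this range by linear inequalities, on every graph and every uniform hypergraph.
\item The exact supremum $-1+1/d$ of $\gamma_*$ on every support, with the cases of equality.
\item The sharp factor $c_k^{\,\tau}$ for the error of BP.
\item The corresponding criterion for all matchings of a graph.
\end{itemize}
The following problems remain open:
\begin{itemize}
\item Finding the infimum of $\gamma_*$ on a given support. Section \ref{sec:theta} shows that the lengths of the conformal cycles do not determine it.
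\item Deciding whether $\perm(p)\leq2^{n/d}Z_{BP}(p)$ always holds. Corollary \ref{cor:tau} gives the base $e$ in place of $2$.
\item Measuring the gain from optimized coefficients on the matrices that arise in particle tracking.
\end{itemize}

\appendix

\section{Entropy and Dimension}
\label{app:trace}

In this appendix ${\cal X}$ is any non-empty family of subsets of a finite set $I$. The functional $S$ is given by Eq.~(\ref{S}), with the sum over $I$ and with arbitrary real coefficients. Let $b$ be a distribution on ${\cal X}$ with marginals $\beta$. Call $e\in I$ \emph{free} if $0<\beta_e<1$. Let $D(b)$ be the dimension of the affine hull of the indicator vectors of the sets in the support of $b$, and put
$$
T(b)=\sum_{e\text{ free}}\bigl(\alpha_e(1-\beta_e)+\gamma_e\beta_e\bigr).
$$

The next lemma is the upper-bound counterpart of the covariance-trace argument of \citet{OAI}. For an upper bound one can perturb the distribution linearly, so maximum-entropy distributions are not needed.

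\begin{lemma}[Trace test]
\label{lem:trace}
\begin{itemize}
\item[(i)] If $b$ maximizes $H(b)-S(\beta)$ over all distributions on ${\cal X}$, then $T(b)\leq D(b)$.
\item[(ii)] If $T(b)\geq D(b)$ for every $b$, then $H(b)\leq S(\beta)$ for every $b$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\sigma_e$ be the indicator that $e$ belongs to a set drawn from $b$. The functions $\sigma_e-\beta_e$ span a subspace of $L^2(b)$ of dimension $D=D(b)$. Choose an orthonormal basis $f_1,\ldots,f_D$ of this subspace. Each $f_j$ has mean zero, so $b_t=(1+tf_j)\,b$ is a distribution with the same support as $b$ for small $|t|$. Its marginals are $\beta_e+t\,u_{je}$, where $u_{je}=\Ex_b[f_j(\sigma_e-\beta_e)]$. This coefficient vanishes unless $e$ is free.

The second derivative of $H(b_t)$ at $t=0$ is $-\Ex_b[f_j^2]=-1$. The second derivative of $H-S$ along $b_t$ is non-positive at a maximum. Using $\eta''(x)=-1/x$, we obtain
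$$
\sum_{e\text{ free}}\Bigl(\frac{\alpha_e}{\beta_e}+\frac{\gamma_e}{1-\beta_e}\Bigr)u_{je}^2\leq1 .
$$
Parseval's identity gives $\sum_ju_{je}^2=\beta_e(1-\beta_e)$. Summing the last display over $j$ therefore gives $T(b)\leq D$.

(ii) Let $S_\epsilon$ and $T_\epsilon$ be obtained by adding $\epsilon>0$ to every $\gamma_e$. The continuous function $H-S_\epsilon$ has a maximizer $b$ on the simplex of distributions. If $b$ had a free element, then $T_\epsilon(b)>T(b)\geq D(b)$, contrary to (i). Hence $b$ is a point mass, where $H=S_\epsilon=0$. So $H\leq S_\epsilon$ everywhere, and we let $\epsilon\to0$.
\end{proof}

\section{Rank of the Matching Constraints}
\label{app:rank}

For a set $K$ of edges, let $V(K)$ be their union. Connected components of a set of edges are taken with two edges adjacent when they share a vertex.

Let $M,M'\in\cM$. Each vertex of $V(M\sd M')$ lies in exactly one edge of $M\setminus M'$ and exactly one edge of $M'\setminus M$. So for every component $Q$ of $M\sd M'$, both $Q\cap M$ and $Q\setminus M$ partition $V(Q)$. In particular, $M\sd Q$ is a perfect matching.

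Now fix a distribution $b$ on $\cM$, and call the components of its set of free edges \emph{blocks}. For $M$ in the support of $b$, an \emph{$M$-switch} is a component of $M\sd M'$ for some $M'$ in the support of $b$. The edges of an $M$-switch are free, and every free edge lies in an $M$-switch. Each block $K$ is therefore a union of $M$-switches. It follows that $M\cap K$ partitions $V(K)$, and that
$$
m_K=|M\cap K|=|V(K)|/r
$$
does not depend on $M$.

\begin{lemma}[Dimension bound]
\label{lem:rank}
Every distribution $b$ on the perfect matchings of a uniform hypergraph satisfies
$$
D(b)\leq\sum_{\text{blocks }K}\bigl(|K|-2m_K+1\bigr).
$$
\end{lemma}

\begin{proof}
The difference of two indicator vectors from the support of $b$ vanishes outside the free edges, and it lies in the kernel of the vertex-edge incidence matrix. Different blocks have disjoint vertex sets. So it suffices to show that every block $K$ has rank at least $2m_K-1$. Here the rank of a set of edges is the dimension of the span of their indicator vectors in $\mathbb{R}^{\cV}$. For $r=2$ this is the standard fact that the incidence matrix of a connected multigraph with $N$ nodes has rank at least $N-1$. We reduce the general case to this fact.

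Fix $M$ in the support of $b$ and an edge $e_0\in M\cap K$. Put $K_0=\{e_0\}$. Since $K$ is connected, its $M$-switches can be listed as $Q_1,Q_2,\ldots$ so that $V(Q_j)$ meets $V(K_{j-1})$, where $K_j=K_{j-1}\cup Q_j$. Each $V(K_j)$ is a union of edges of $M$, and we let $m_j$ be their number. We show by induction that $K_j$ has rank at least $2m_j-1$. This is clear for $j=0$.

For the inductive step put $U=V(Q_j)\setminus V(K_{j-1})$. This set is a union of $m_j-m_{j-1}$ edges of $M\cap Q_j$, and we may assume that it is not empty. The indicator vectors of the edges of $K_{j-1}$ vanish on $U$. Hence it is enough to show that the indicator vectors of the edges of $Q_j$, restricted to $U$, span a space of dimension at least $2(m_j-m_{j-1})$.

Form a bipartite multigraph $\Gamma$ whose nodes are the edges of $Q_j$ that meet $U$. For each $u\in U$, put a link between the edge of $Q_j\cap M$ and the edge of $Q_j\setminus M$ that contain $u$. The restricted vectors are the rows of the node-link incidence matrix of $\Gamma$.

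Consider a component of $\Gamma$ with $a$ nodes in $M$ and $a'$ nodes outside $M$. The former are contained in $U$, so they have degree $r$. The latter have degree at most $r$. Counting links gives $a'\geq a$. Suppose that $a'=a$. Then all nodes of the component are contained in $U$, so every edge of $Q_j$ that meets one of them belongs to the component. Since $Q_j$ is connected, the component is all of $Q_j$. Hence $V(Q_j)\subseteq U$, which contradicts the choice of the ordering.

Thus $a'\geq a+1$, and the component contributes at least $a+a'-1\geq2a$ to the rank. The numbers $a$ add up to $m_j-m_{j-1}$, which completes the induction. The last $K_j$ is $K$.
\end{proof}

\section{Proof of the Criterion}
\label{app:main}

We prove Theorem \ref{th:main} in the order (c)$\Rightarrow$(d)$\Rightarrow$(a)$\Rightarrow$(b)$\Rightarrow$(c).

\subsection{Sufficiency}

Assume (c). Let $b$ be a distribution on $\cM$, and let $M$ be drawn from $b$. Since $|K\cap M|=m_K$ for each block $K$,
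\begin{align}
T(b)&=\sum_K\Ex_b\Bigl[\sum_{e\in K\setminus M}\alpha_e+\sum_{e\in K\cap M}\gamma_e\Bigr]\nonumber\\
&=\sum_K\Bigl(|K|-2m_K+\Ex_b\Bigl[\sum_{e\in K\setminus M}(\alpha_e-1)+\sum_{e\in K\cap M}(1+\gamma_e)\Bigr]\Bigr).
\label{Tblocks}
\end{align}
For each $M$ in the support of $b$, the block $K$ contains an $M$-switch $Q$. All terms in the last square bracket are non-negative, and those that belong to $Q$ add up to $W(M,M\sd Q)\geq1$. Therefore $T(b)\geq\sum_K(|K|-2m_K+1)$, and this is at least $D(b)$ by Lemma \ref{lem:rank}. Lemma \ref{lem:trace}(ii) now gives (d).

Applying (d) to the Gibbs distribution in Eq.~(\ref{gibbs}) gives (a), because its marginals lie in $\cB_p$. Statement (b) is a special case of (a).

\subsection{Necessity}

Suppose that $W(M,M')<1$ for some $M\neq M'$. We may assume that $M\sd M'$ is connected. Otherwise replace $M'$ by $M\sd Q$ for one component $Q$, which does not increase $W$.

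Give weight $t\in(0;1)$ to one edge of $M'\setminus M$, weight one to the other edges of $M\cup M'$, and weight zero to all remaining edges. At each vertex of $V(M\sd M')$, the beliefs of its two edges in $M\cup M'$ add up to one. By connectivity, $\cB_p$ is the segment of vectors $(1-x){\bf 1}_M+x{\bf 1}_{M'}$ with $0\leq x\leq1$. Consequently $Z(p)=1+t$, and
$$
\log Z_f^{(\alpha,\gamma)}(p)=\max_{0\leq x\leq1}\Bigl(x\log t+W(M,M')\,\eta(x)+W(M',M)\,\eta(1-x)\Bigr).
$$
Choose $w$ with $W(M,M')<w<1$, and put $w'=W(M',M)$. Then $w>0$ and $w'\geq0$. Since $\eta(1-x)\leq x$,
$$
\log Z_f^{(\alpha,\gamma)}(p)\leq\max_{x\geq0}\bigl(x(w'+\log t)+w\,\eta(x)\bigr)=w\,e^{w'/w-1}\,t^{1/w}.
$$
The right-hand side is $o(t)$ as $t\to0$, whereas $\log Z(p)\sim t$. So $Z_f^{(\alpha,\gamma)}(p)<Z(p)$ for small $t$. By Eq.~(\ref{penalty}), the strict inequality persists when the zero weights are replaced by a sufficiently small $\epsilon>0$. Thus (b) fails. \qed

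\section{The Case of Equality}
\label{app:equality}

We prove Theorem \ref{th:gamma}(iii). The Gibbs distribution $\varrho$ is positive on all of $\cM$. Its free edges are therefore the edges that lie in some but not all perfect matchings.

Suppose that $\gamma_*(p)=-1+1/d$, and use this value of $\gamma$. By Eq.~(\ref{gibbs}) and Theorem \ref{th:main}(d), the equality $\perm(p)=Z_f^{(\gamma)}(p)$ forces $H(\varrho)=S(\beta)$. So $\varrho$ maximizes $H-S$. Lemma \ref{lem:trace}(i), Lemma \ref{lem:rank} and Eq.~(\ref{Tblocks}) give
$$
\sum_K\bigl(|K|-2m_K+m_K/d\bigr)=T(\varrho)\leq D(\varrho)\leq\sum_K\bigl(|K|-2m_K+1\bigr).
$$
Fix $M\in\cM$. Every block contains an $M$-switch, which is a conformal cycle of length at least $2d$. So $m_K\geq d$, and the display forces $m_K=d$ for every block. The switch is then a cycle through all $2d$ vertices of $K$.

Any further edge of $K$ would be a chord of this cycle. The graph is bipartite, so the ends of the chord would split the cycle into two paths of odd length at least three. The chord and one of the paths would form a cycle shorter than $2d$. That cycle would be conformal: match the inner vertices of the other path along the path, and use $M$ outside $K$. This contradicts the definition of $d$. Hence every block is a cycle of length $2d$.

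Conversely, suppose that every block is a cycle of length $2d$. Let $P_K$ and $P'_K$ be the weights of the two perfect matchings of the block $K$. Let $P_0$ be the product of the weights of the edges common to all perfect matchings. Then $\perm(p)=P_0\prod_K(P_K+P'_K)$. By Birkhoff's theorem $\cB_p$ is a product of segments, one for each block, so
$$
\log Z_f^{(\gamma)}(p)=\log P_0+\sum_K\max_{0\leq x\leq1}\Bigl(x\log P_K+(1-x)\log P'_K+d(1+\gamma)\bigl(\eta(x)+\eta(1-x)\bigr)\Bigr).
$$
Each maximum equals $\log(P_K+P'_K)$ when $d(1+\gamma)=1$, and is strictly smaller when $d(1+\gamma)<1$. Therefore $\gamma_*(p)=-1+1/d$. \qed

\section{Proof for All Matchings}
\label{app:md}

We prove Theorem \ref{th:md}, starting with sufficiency. Apply Appendix \ref{app:trace} with $I=\cE\cup\cV$, and represent a matching by its edges together with its unmatched vertices. On the elements of $\cV$ use $\alpha_v=1$ and $\gamma_v=0$.

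Let $b$ be a distribution on matchings. Let $E_b\subseteq\cE$ and $V_b\subseteq\cV$ be its free elements, and put $U=V(E_b)\cup V_b$. At a vertex of $U$ no incident marginal equals one, so the free marginals there add up to one. Summing over $U$ gives $2\sum_{e\in E_b}\beta_e+\sum_{v\in V_b}\beta_v=|U|$. Hence
$$
T(b)=|E_b|+|V_b|-|U|+\Ex_b\Bigl[\sum_{e\in E_b\setminus M}(\alpha_e-1)+\sum_{e\in E_b\cap M}(1+\gamma_e)\Bigr].
$$

Let $c$ be the number of components of the graph $(U,E_b)$ that avoid $V_b$. Consider the $|U|$ vertex constraints, restricted to the free coordinates. A linear dependence among them is a vector $y\in\mathbb{R}^U$ with $y_u+y_v=0$ for $\{u,v\}\in E_b$, and $y_v=0$ for $v\in V_b$. On each component such a vector is determined by one value, and it vanishes on the components that meet $V_b$. So the constraints have rank at least $|U|-c$, and
$$
D(b)\leq|E_b|+|V_b|-|U|+c .
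$$

Take one of these $c$ components and a matching $M$ in the support of $b$. Every matching in the support restricts to a perfect matching of the component. The component has a free edge, so one of these restrictions differs from that of $M$. Therefore the component contains an $M$-alternating even cycle. By hypothesis, this cycle contributes at least one to the square bracket above, all of whose terms are non-negative. Thus $T(b)\geq D(b)$. Lemma \ref{lem:trace}(ii) and the identity (\ref{gibbs}), written for the Gibbs distribution on all matchings, give the upper bound.

For necessity, suppose that $W(N,N')<1$ on a cycle $C$ of length $2m$. Apply Theorem \ref{th:main} to the graph $C$ alone. It provides positive weights $q$ on $C$ with $Z_f^{(\alpha,\gamma)}(q)<Z(q)$. Put $p=e^{\lambda}q$ on the edges of $C$ and $p=0$ elsewhere, and let $\lambda\to\infty$. Then $e^{-\lambda m}\widetilde Z(p)\to Z(q)$. Equation (\ref{penalty}), with $\phi=m-\sum_{e\in C}\beta_e$, gives $e^{-\lambda m}\widetilde Z_f^{(\alpha,\gamma)}(p)\to Z_f^{(\alpha,\gamma)}(q)$. So the upper bound fails for large $\lambda$. \qed

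\end{document}
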